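# Information-Corrected Estimation with Duplication: A Generalization Error Estimate with Exponentially Small Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted model is judged by its loss on new data, but that loss usually has to be estimated from the training sample. Information-Corrected Estimation (ICE), due to Dixon and Ward, minimizes the negative log-likelihood plus Takeuchi's trace penalty. Their main theorem states that, for a model with five derivatives, the minimum value estimates the out of sample loss with bias $O(n^{-3/2})$. For maximum likelihood, iterated corrections of cross-validation reach any fixed power of $1/n$. We construct a correction with bias $O(e^{-cn})$ for both ICE and maximum likelihood. It allows misspecification and nonconvex likelihoods, and it needs only five derivatives whose envelope has an exponential moment. If the envelope has only $q\ge3$ moments, the same statistic has bias $O(n^{1-q})$. The correction changes the ICE value by $O_p(n^{-2+\alpha})$, for any preassigned $\alpha>0$. The exponential order is optimal: in a one-parameter model, every estimator has worst-case bias at least $(12e)^{-n}/6$.

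## 1 Introduction

The divergence of Kullback and Leibler [11] measures the excess logarithmic loss of predicting with a model density in place of the true one. Up to a constant, it is the expected negative log-likelihood of a new observation. The training loss underestimates this quantity, because the same data are used to fit the model and to assess it.

Akaike [1] found the leading term of this bias for correctly specified models, and Takeuchi [15] found it under misspecification. Stone [14] related these corrections to leave-one-out cross-validation. Konishi and Kitagawa [9] treated estimators other than the maximum likelihood estimator (MLE), and Iyengar, Lam and Wang [6] recently developed first-order corrections for general data-driven optimization. Dixon and Ward [4] proposed to use Takeuchi's criterion as the training objective. Their prediction bias theorem states that the minimum of this ICE objective estimates the out of sample loss of its own minimizer with bias $O(n^{-3/2})$.

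Higher-order corrections are also known. Konishi and Kitagawa [10] gave a second-order information criterion. Burman [3] and Yanagihara, Tonda and Matsumoto [18] corrected cross-validation. The strongest general result known to us is that of Yanagihara and Fujisawa [17]. They combine the leave-one-out through leave-$k$-out criteria into a $2k$th-order unbiased criterion, so that any fixed power of $1/n$ can be reached.

These methods cancel successive terms of an expansion in $1/n$, and the usual derivation of such an expansion uses more derivatives at each order. When the target is a fixed functional of the distribution, smoothness does limit the attainable bias; see Jiao and Han [7]. One might therefore expect five derivatives to allow only a fixed polynomial rate.

This paper shows that the out of sample loss is not subject to that limit. Under an exponential moment condition, five derivatives suffice for an exponentially small bias, and no estimator can do better in general. The statistic does not depend on the unknown distribution, and it stays within $O_p(n^{-2+\alpha})$ of the ICE value.

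The method refits the model on samples of size $n$ in which some observations appear twice. Several of its ingredients are classical. Replacing one observation by a copy of another is the resampling step of Moran's model [12]. The telescoping series is of the kind used in the iterated bootstrap [5, 8]. Bounding differences of convolution powers through characteristic functions is standard [2]. Our contribution is to show that the duplication series can be summed stably, with exponentially small error, for any statistic that is well approximated by sums of products, and that finitely smooth likelihood estimators have this property.

The full construction is theoretical and its constants are poor. We therefore also give a version that uses only $O(n^2)$ refits and whose bias is still smaller than every power of $1/n$.

## 2 Preliminaries

Let $X_0,X_1,\dots,X_n$ be independent with law $F$ on a measurable space $\Omega$. We observe $\mathbf X=(X_1,\dots,X_n)$. The model is $\{g(\cdot\mid\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and convex. It need not contain $F$. Put
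$$\rho(x,\theta)=\rho_\theta(x)=-\log g(x\mid\theta).$$
All derivatives are taken in $\theta$. We write $\mu\phi=\int\phi\,d\mu$. The empirical measure of $\mathbf y\in\Omega^n$ is $\mu_{\mathbf y}$, and $\mu_n=\mu_{\mathbf X}$. Define
$$I_\mu(\theta)=\mu[\nabla\rho_\theta\nabla\rho_\theta^T],\qquad J_\mu(\theta)=\mu[\nabla^2\rho_\theta].$$

The ICE objective of [4] is
$$-\ell^*(\theta)=\mu_n\rho_\theta+\frac1n\operatorname{tr}\big(I_{\mu_n}(\theta)J_{\mu_n}(\theta)^{-1}\big).$$
The trace can be unbounded below where $J$ is not positive definite, so we give it the value $+\infty$ there. To treat ICE and the MLE together, let
$$Q_\mu(\theta)=\mu\rho_\theta+\operatorname{pen}_\mu(\theta),$$
where $\operatorname{pen}_\mu=n^{-1}\operatorname{tr}(I_\mu J_\mu^{-1})$ for ICE and $\operatorname{pen}_\mu=0$ for the MLE.

The estimator $\vartheta:\Omega^n\to\Theta$ is any symmetric measurable map such that $\vartheta(\mathbf y)$ minimizes $Q_{\mu_{\mathbf y}}$ whenever there is a unique minimizer. We abbreviate $\vartheta(\mathbf X)$ to $\vartheta$. Thus $-\ell^*(\vartheta)$ is the minimum ICE value in the first case and Takeuchi's criterion, on the scale of one observation, in the second.

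### Generalization Error and Prediction Bias

The expected out of sample loss is
$$R_n(F)=\mathbb E\,\rho(X_0,\vartheta(\mathbf X)).$$
The *prediction bias* of a statistic $T$ is $\mathbb ET-R_n(F)$. The difficulty is that $R_n$ involves $n+1$ independent observations, while $T$ may use only $n$.

**Remark.** In [4] the symbol $O_p$ is defined through the order of the mean, so the theorem there concerns the prediction bias of $-\ell^*(\vartheta)$. In this paper $O_p$ has its usual meaning.

## 3 The Duplication Correction

Using one training observation twice frees another to serve as the test point.

**Definition 3.1 (Replacement estimate and duplication differences).** Let $\mathbf X^{i\to j}$ be the sample with $X_i$ replaced by a second copy of $X_j$, and put
$$V_n=\frac1{n(n-1)}\sum_{i\ne j}\rho\big(X_i,\vartheta(\mathbf X^{i\to j})\big).$$
For a function $h$ on $\Omega^n$, let $\Delta_i$ act on the arguments $(u,v)$ in positions $2i-1$ and $2i$ by
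$$(\Delta_ih)(u,v)=\tfrac12\big[h(u,v)+h(v,u)-h(u,u)-h(v,v)\big].$$
Write $\Delta_S=\prod_{i\in S}\Delta_i$ and $m=\lfloor n/8\rfloor$. For $0\le j\le m$, define
$$(D_jh)(y_1,\dots,y_{n-1})=\binom mj^{-1}\sum_{\substack{S\subset\{1,\dots,m\}\\|S|=j}}(\Delta_Sh)(y_1,\dots,y_{n-1},y_{n-1}).$$

Each $D_jh$ needs only $n-1$ observations. For symmetric $h$, the partial sums of $D_0h+D_1h+\cdots$ estimate the mean of $h$ at $n$ independent observations.

To see why smoothness plays so small a role, take $h=\prod_i\chi(y_i)$ with $|\chi|\le1$, and let $z=F\chi$. Each duplication difference contributes a factor of modulus at most $1-|z|^2$ to the bias. Each untouched observation contributes a factor $z$. These two quantities cannot both be close to one, however rough $\chi$ is.

The corrected value $T_n$ is defined in (11). It consists of $V_n$ and a number of further terms of this series proportional to $n$. The later terms are modified so that they remain small.

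### Behavior of the Corrected Value

Define the envelope
$$M(x)=1+\max_{0\le j\le5}\ \max_{\theta\in\Theta}|\nabla^j\rho(x,\theta)|,$$
where $|\cdot|$ is the Euclidean norm of an array.

**Theorem 3.2 (Exponentially small prediction bias).** *Assume that:*

1. *$\rho(x,\theta)$ is measurable in $x$ and five times continuously differentiable in $\theta$ on a neighborhood of $\Theta$.*
2. *$F\rho_\theta$ has a unique minimizer $\theta_0$, which is interior to $\Theta$, and $J_F(\theta_0)$ is positive definite.*
3. *$FM^3<\infty$.*

*Fix $\alpha\in(0,1/2)$, and let $\vartheta$ be the ICE estimator or the MLE. There are statistics $T_n$, constructed without reference to $F$, such that the following hold for all sufficiently large $n$.*

*(a) If $Fe^{\lambda M}<\infty$ for some $\lambda>0$, then*
$$|\mathbb ET_n-R_n(F)|\le Ce^{-cn}.$$

*(b) If $FM^q<\infty$ for some $q\ge3$, then*
$$|\mathbb ET_n-R_n(F)|\le Cn^{1-q}.$$

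*(c) Outside an event of probability at most $Ce^{-cn}$ in case (a), or $Cn^{1-q}$ in case (b),*
$$|T_n+\ell^*(\vartheta)|\le Cn^{-2+\alpha}\mu_nM^3.$$

*(d) For every sample, $|T_n|\le2n^\alpha\mu_nM$.*

*The constants $C,c>0$ and the threshold on $n$ depend on $F$ only through the moment bound and the number $a$ of Definition A.1.*

The proof is in Section A.5. It combines a distribution-free bound for the duplication series (Theorem A.3), a stability estimate (Lemma A.4), and an approximation of the fitted loss by sums of products (Lemma A.6).

**Remark.** For ICE, whenever $\ell^*(\vartheta)$ is finite, the objective $-\ell^*(\theta)+\ell^*(\vartheta)+T_n$ has minimizer $\vartheta$ and minimum value $T_n$. The theorem therefore concerns the original estimator, trained on all $n$ observations. It improves the estimate of that estimator's loss and makes no claim that ICE has smaller loss than the MLE.

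**Remark.** Condition 2 is the usual identification condition of White [16], and the number of derivatives is that of [4]. Our moment conditions are stronger than the local variance conditions listed in [4], since they apply to an envelope over all of $\Theta$. We also take $\Theta$ to be convex. Under Conditions 1–3 alone, part (b) gives bias $O(n^{-2})$.

## 4 Results for Specific Models

### 4.1 Gaussian Error Model

Let the model be $N(\theta,1)$, and let $F$ have variance $v$ and support in the interior of $\Theta$. The ICE estimator is the sample mean. Omitting a common constant,
$$\mathbb E[-\ell^*(\vartheta)]=\Big(\frac12+\frac1n\Big)\Big(1-\frac1n\Big)v,\qquad R_n=\frac12\Big(1+\frac1n\Big)v.$$
The bias of the ICE value is exactly $-v/n^2$. A sharper analysis of the uncorrected objective therefore cannot give Theorem 3.2(a).

If the standard deviation is also estimated and is bounded away from zero on $\Theta$, then $M(y)\le C(1+y^2)$. Subject to Condition 2, part (a) applies to every sub-Gaussian $F$.

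### 4.2 Friedman's Model and Logistic Regression

The Friedman regression studied in [4] has bounded covariates and a smooth mean function, so the same envelope bound holds. In logistic regression, $M(x,y)\le C(1+|x|^5)$. Subject to Condition 2, bounded covariates give an exponentially small bias. For Gaussian covariates, part (b) gives a bias smaller than every power of $1/n$.

### 4.3 Exponential Model and Optimality

Let $g(x\mid\theta)=\theta e^{-\theta x}$ and $\Theta=[1/4,2]$. Let $\mathcal P$ be the set of laws with a density supported in $[1,2]$.

**Theorem 4.1 (Minimax prediction bias).** *For both ICE and the MLE, and all sufficiently large $n$,*
$$\tfrac16(12e)^{-n}\le\inf_T\sup_{F\in\mathcal P}|\mathbb E_FT-R_n(F)|\le Ce^{-cn}.$$
*The infimum is over all statistics of $n$ observations that are integrable under every $F\in\mathcal P$.*

The proof is in Section A.6. Thus only the constants in Theorem 3.2(a) can be improved, even for an analytic model with bounded data and with no restriction on the variance of $T$.

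## 5 Computation by Refitting

The statistic $T_n$ uses very large Fourier expansions, and we do not claim that it can be computed efficiently. The first terms of the series need only a fitting routine. Put $k=\lceil\alpha\log_2n\rceil$ and $H(\mathbf y)=\rho(X_n,\vartheta(\mathbf y))$, and define
$$T_n^\circ=V_n+\sum_{j=1}^{k-1}(\Delta_1\cdots\Delta_jH)(X_1,\dots,X_{n-1},X_{n-1}).$$
This takes at most $n^2+4^k=O(n^2)$ refits.

**Proposition 5.1 (Refitting only).** *Under the hypotheses of Theorem 3.2(a),*
$$|\mathbb ET_n^\circ-R_n(F)|\le Ce^{-c(\log n)^2},\qquad T_n^\circ=-\ell^*(\vartheta)+O_p(n^{-2+\alpha}).$$

The proof is in Section A.7.

## 6 Conclusions

Takeuchi's penalty removes the first-order prediction bias, and later corrections remove any fixed number of further orders. For ICE and for maximum likelihood, duplication reduces the bias to exponential order, assuming five derivatives with an exponentially integrable envelope. This order is optimal, and it is reached by a correction of size $O_p(n^{-2+\alpha})$.

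The results are asymptotic with $p$ fixed. We have not determined the best constant in the exponent, or whether the rate $n^{1-q}$ under $q$ moments is optimal.

## Appendix A. Proofs

Throughout, $k=\lceil\alpha\log_2n\rceil$, $m=\lfloor n/8\rfloor$, and $n$ is sufficiently large. The operator norm of a matrix is written $\|\cdot\|$.

### A.1 Regularity Conditions

**Definition A.1 (Regularity classes).** For an integer $a\ge1$, the class $\mathcal F_a$ consists of the laws $F$ with $FM^3\le a$ for which there is a point $\theta_0$ such that $\Theta$ contains the ball of radius $1/a$ about $\theta_0$, and
$$F\rho_\theta-F\rho_{\theta_0}\ge|\theta-\theta_0|^2/a\qquad(\theta\in\Theta).$$

A law satisfying Conditions 1–3 belongs to some $\mathcal F_a$. This follows from Taylor's theorem near $\theta_0$, and from continuity and compactness elsewhere. For $F\in\mathcal F_a$ we have $FM\le a$ and $J_F(\theta_0)\succeq(2/a)\mathrm{Id}$.

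### A.2 Proof of the Duplication Bound

This section does not involve the model.

**Definition A.2 (Cost).** For measurable $\chi:\Omega\to\mathbb C$ with $|\chi|\le1$, put $\Pi_\chi(\mathbf y)=\prod_{i=1}^n\chi(y_i)$. A function on $\Omega^n$ has *cost at most $\Lambda$* if it is a finite sum $\sum_\iota c_\iota\Pi_{\chi_\iota}$ with $\sum_\iota|c_\iota|\le\Lambda$.

A bounded symmetric measurable function $h:\Omega^n\to\mathbb R$ is *$B$-approximable* if, for every $0<\epsilon\le n^{-3}$, it is uniformly within $\epsilon$ of a function of cost at most $\epsilon^{-B}$.

Cost bounds add under sums and multiply under products. Given $B\ge1$, set
$$\beta=2^{-3/\alpha},\qquad\eta=\beta(\beta/2)^B,\qquad K=\lfloor m\eta/2\rfloor.$$
Then $K$ is of order $n$, so $k<K<m$ for large $n$.

**Theorem A.3 (Saving one observation).** *For every $B$-approximable $h$ there is a real function $Wh$ on $\Omega^{n-1}$ with $\|Wh\|_\infty\le4n^{-3}$ such that, for independent $Y_1,\dots,Y_n$ with any common law,*
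$$\Big|\mathbb E\Big(\sum_{j=0}^{k-1}D_jh+Wh\Big)(Y_1,\dots,Y_{n-1})-\mathbb Eh(Y_1,\dots,Y_n)\Big|\le3e^{-K}.$$

**Proof.** *Step 1: telescoping.* Let $b_j(h)=\mathbb E(\Delta_1\cdots\Delta_jh)(Y_1,\dots,Y_n)$. Each $\Delta_i$ at most doubles the supremum norm, so
$$|b_j(h)|\le2^j\|h\|_\infty,\qquad\|D_jh\|_\infty\le2^j\|h\|_\infty.\tag{1}$$
The function $\Delta_1\cdots\Delta_jh$ is symmetric in its last $n-2j$ arguments. If two of those arguments are set equal, its mean becomes $\mathbb ED_jh$, by the symmetry of $h$. Hence $b_{j+1}(h)=b_j(h)-\mathbb ED_jh$ for $j<m$, and
$$\mathbb Eh=\sum_{j=0}^{s-1}\mathbb ED_jh+b_s(h)\qquad(1\le s\le m).\tag{2}$$

*Step 2: a single product.* Fix $\chi$. Put $z=\mathbb E\chi(Y_1)$ and
$$\nu_i=\tfrac12|\chi(Y_{2i-1})-\chi(Y_{2i})|^2\in[0,2],\qquad\bar\nu=\frac1m\sum_{i=1}^m\nu_i,\qquad\sigma=\mathbb E\nu_1.$$
Since $\sigma=\mathbb E|\chi(Y_1)|^2-|z|^2$, we have $|z|^2\le1-\sigma\le e^{-\sigma}$.

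The operator $\Delta_i$ replaces the factor $\chi(u)\chi(v)$ of $\Pi_\chi$ by $-\frac12(\chi(u)-\chi(v))^2$. For $1\le s\le m$, independence gives
$$|b_s(\Pi_\chi)|\le\sigma^s|z|^{n-2s}\le\sigma^se^{-m\sigma}\le(s/m)^s.\tag{3}$$

We also have the factorization
$$D_j\Pi_\chi=Z_j\,\chi(Y_{n-1})^2\prod_{i=2m+1}^{n-2}\chi(Y_i),$$
where $Z_j$ depends only on $Y_1,\dots,Y_{2m}$. Maclaurin's inequality gives
$$|Z_j|\le\binom mj^{-1}\sum_{|S|=j}\prod_{i\in S}\nu_i\le\bar\nu^{\,j}.$$
Define the truncated term $\widetilde D_j\Pi_\chi=\mathbf 1\{\bar\nu\le\eta\}D_j\Pi_\chi$. We claim that, for $j\le K$,
$$|\widetilde D_j\Pi_\chi|\le\eta^j,\qquad|\mathbb E(D_j-\widetilde D_j)\Pi_\chi|\le\eta^je^{-K}.\tag{4}$$
The first bound is immediate. For the second, independence and $n-2m-2\ge2m$ bound the left side by
$$e^{-m\sigma}\,\mathbb E\big[\bar\nu^{\,j}\mathbf 1\{\bar\nu>\eta\}\big].$$
Because $j\le m\eta/2$, the function $x^je^{-mx/2}$ decreases on $[\eta,\infty)$. Hence
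$$\bar\nu^{\,j}\mathbf 1\{\bar\nu>\eta\}\le\eta^je^{-m\eta/2}e^{m\bar\nu/2}.$$
Finally, $e^{x/2}\le1+x$ on $[0,2]$, so $\mathbb Ee^{m\bar\nu/2}\le(1+\sigma)^m\le e^{m\sigma}$. The factors involving $\sigma$ cancel, which proves (4).

*Step 3: one approximation for each order.* For $k\le j\le K$, put $\epsilon_j=(\beta/2)^j$. Then $\epsilon_j\le\beta^k\le n^{-3}$. Choose $h_j$ with $\|h-h_j\|_\infty\le\epsilon_j$, together with a representation of $h_j$ of cost at most $\epsilon_j^{-B}$. Define $\widetilde D_jh_j$ term by term in this representation, and set
$$Wh=\operatorname{Re}\sum_{j=k}^{K-1}\big[D_j(h-h_j)+\widetilde D_jh_j\big].$$
The parameters satisfy $2^j\epsilon_j=\epsilon_j^{-B}\eta^j=\beta^j$. By (1) and (4),
$$\|Wh\|_\infty\le2\sum_{j\ge k}\beta^j\le4n^{-3}.$$
By (2) with $s=K$, the absolute bias is at most
$$|b_K(h-h_K)|+|b_K(h_K)|+\sum_{j=k}^{K-1}|\mathbb E(D_j-\widetilde D_j)h_j|.$$
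By (1), (3) and (4), these three terms are at most $\beta^K$, $\beta^K$ and $e^{-K}\sum_{j\ge k}\beta^j$. Since $\beta<1/64$, their sum is at most $3e^{-K}$. ∎

### A.3 Proof of Local Stability

Fix $a$. For $0<\gamma\le1/5$, choose a finite $\gamma$-net of $\Theta$. Let $\mathcal T$ consist of $M$, the functions $\rho_t$, and the entries of $\nabla^2\rho_t$, for $t$ in the net. Every $\phi\in\mathcal T$ satisfies $|\phi|\le M$.

Let $F'\in\mathcal F_a$ have minimizer $\theta'$, and put $A=J_{F'}(\theta')$. Let $U$ be the closed ball of radius $r=1/(4a^2)$ about $\theta'$. Call a finite convex combination $\mu$ of point masses *admissible* for $(a,F')$ if
$$M\le\gamma n\ \text{ at its atoms},\qquad|\mu\phi-F'\phi|\le5\gamma\quad(\phi\in\mathcal T).$$
The admissible measures form a convex set.

**Lemma A.4 (Local stability).** *There are $\gamma$ and $C$, depending only on $a$ and $p$, such that the following hold for every admissible $\mu$.*

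*(i) We have $\mu M\le2a$, and $J_\mu\succeq a^{-1}\mathrm{Id}$ on $U$. The objective $Q_\mu$ has a unique minimizer $t_\mu$ on $\Theta$. It satisfies $|t_\mu-\theta'|<r/2$ and*
$$\tfrac12|t-t_\mu|\le|A^{-1}\nabla Q_\mu(t)|\le\tfrac32|t-t_\mu|\qquad(t\in U).\tag{5}$$

*(ii) Let $M(u),M(v)\le\gamma n$, and let $\mu_s=\mu+s(\delta_u-\delta_v)$ be admissible for $s$ in a nondegenerate interval containing $0$. Put $N=M(u)+M(v)$. For every $x$, the function $\varphi(s)=\rho(x,t_{\mu_s})$ is twice continuously differentiable on that interval, with $|\varphi''|\le CM(x)N^2$. Moreover,*
$$\big|\varphi'(0)-\nabla\rho(x)^TJ_\mu^{-1}(\nabla\rho(v)-\nabla\rho(u))\big|\le\frac Cn M(x)(N^2+N\mu M^2),\tag{6}$$
*where the gradients and $J_\mu$ are evaluated at $t_\mu$.*

**Proof.** All constants in this proof are independent of $\gamma$.

(i) Since $M\in\mathcal T$, we have $\mu M\le a+5\gamma\le2a$. Passing to the nearest net point gives, throughout $\Theta$,
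$$|\mu\rho_\theta-F'\rho_\theta|+\|J_\mu(\theta)-J_{F'}(\theta)\|\le C\gamma.$$
On $U$ we have $\|J_{F'}-A\|\le ar=1/(4a)$. For small $\gamma$ it follows that $\|J_\mu-A\|\le1/(2a)$ and $J_\mu\succeq a^{-1}\mathrm{Id}$ there. Differentiating the trace then gives, on $U$,
$$|\nabla^j\operatorname{pen}_\mu|\le Cn^{-1}\mu M^2\le2aC\gamma\qquad(j=0,1,2).\tag{7}$$
For small $\gamma$ we therefore have $\|\nabla^2Q_\mu-A\|\le1/a$ on $U$. Thus $Q_\mu$ is strictly convex on $U$, and $\|A^{-1}\nabla^2Q_\mu-\mathrm{Id}\|\le1/2$ there.

The penalty is nonnegative on all of $\Theta$. For $|\theta-\theta'|\ge r/2$ and small $\gamma$, this gives
$$Q_\mu(\theta)-Q_\mu(\theta')\ge r^2/(4a)-C\gamma>0.$$
Hence the global minimizer exists, is unique, and lies within $r/2$ of $\theta'$. Integrating $A^{-1}\nabla^2Q_\mu$ along the segment from $t_\mu$ to $t$ gives (5).

(ii) Collect into one vector the entries of
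$$w_\theta(x)=\Big(\nabla\rho,\ \nabla^2\rho,\ \nabla^3\rho,\ n^{-1}\nabla\rho\nabla\rho^T,\ n^{-1}\nabla(\nabla\rho\nabla\rho^T)\Big)(x,\theta).$$
Its dimension $d$ depends only on $p$. Where $M\le n$, this vector and its first two derivatives are bounded by $CM$. The identity
$$\partial_i\operatorname{tr}(IJ^{-1})=\operatorname{tr}\big((\partial_iI)J^{-1}-IJ^{-1}(\partial_iJ)J^{-1}\big)\tag{8}$$
shows that, on $U$,
$$\nabla Q_\mu(\theta)=\Psi(\mu w_\theta).\tag{9}$$
Here $\Psi$ is a rational map, independent of $n$, that is smooth wherever the Hessian block of its argument is invertible.

Put $G(\theta,s)=\Psi(\mu_sw_\theta)$. A partial derivative of $G$ of total order at most two, with $j$ differentiations in $s$, is bounded by $CN^j$ for $\theta\in U$. Also $\|(\partial_\theta G)^{-1}\|\le a$. By the implicit function theorem, $t(s)=t_{\mu_s}$ is $C^2$. Differentiating $G(t(s),s)=0$ once and twice gives $|t'|\le CN$ and $|t''|\le CN^2$. This proves the bound on $\varphi''$.

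At $s=0$, (7) gives $\partial_\theta G=J_\mu+O(n^{-1}\mu M^2)$. A derivative in $s$ of (8) falls either on $I$ or $\partial_iI$, giving $O(N^2)$, or on $J^{-1}$ or $\partial_iJ$, giving $O(N\mu M^2)$. Therefore
$$\partial_sG=\nabla\rho(u)-\nabla\rho(v)+O\big(n^{-1}(N^2+N\mu M^2)\big).$$
Substitution in $t'(0)=-(\partial_\theta G)^{-1}\partial_sG$ proves (6). ∎

### A.4 Proof of Approximation by Products

**Lemma A.5 (Functions of integer sums).** *Let $N\ge1$ be an integer, let $\psi:\Omega\to\{-N,\dots,N\}^s$ be measurable, and let $H:\mathbb Z^s\to[0,1]$. Then $H(\sum_i\psi(y_i))$ has cost at most $(2nN+1)^s$. If $s=1$ and $H$ is the indicator of an interval, it has cost at most $2+\log(nN)$.*

**Proof.** Identify $\{-nN,\dots,nN\}^s$ with $(\mathbb Z/(2nN+1)\mathbb Z)^s$, and expand $H$ in characters. A character evaluated at $\sum_i\psi(y_i)$ is a product $\Pi_\chi$, and each Fourier coefficient has modulus at most one. This proves the first claim.

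For an interval, summing a geometric series bounds the coefficient at frequency $0<|\xi|\le nN$ by
$$\frac1{(2nN+1)\,|\sin(\pi\xi/(2nN+1))|}\le\frac1{2|\xi|}.$$
Summing over $\xi$ proves the second claim. ∎

We now list sets of well-behaved samples in a way that does not use the unknown law. For each $a$, fix $\gamma$ and $\mathcal T$ as in Lemma A.4. The vectors $(F\phi)_{\phi\in\mathcal T}$ with $F\in\mathcal F_a$ form a bounded set. We can therefore choose finitely many *reference laws* in $\mathcal F_a$ such that every $F\in\mathcal F_a$ has a reference law $F'$ with
$$\max_{\phi\in\mathcal T}|F\phi-F'\phi|\le\gamma.\tag{10}$$
Enumerate the resulting pairs $(a,F')$, over all $a$, by $l=1,2,\dots$. Write $[x]_\gamma=\gamma\lfloor x/\gamma\rfloor$, applied entrywise to vectors. For the $l$th pair, define
$$\mathcal G_l=\Big\{\mathbf y\in\Omega^n:\ \max_iM(y_i)\le\gamma n,\quad\max_{\phi\in\mathcal T}\big|\mu_{\mathbf y}[\phi]_\gamma-F'\phi\big|\le4\gamma\Big\}.$$
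Every sample in $\mathcal G_l$ has an empirical measure that is admissible for this pair.

**Lemma A.6 (Approximation of the fitted loss).** *There are $B=B(p)$ and integers $L_n\to\infty$ such that, with $\mathcal G=\bigcup_{l\le L_n}\mathcal G_l$, the function*
$$h_x(\mathbf y)=\frac{\rho(x,\vartheta(\mathbf y))}{M(x)}\mathbf 1_{\mathcal G}(\mathbf y)$$
*is $B$-approximable for every $x$. The products in the approximations do not depend on $x$, and their coefficients are measurable in $x$.*

**Proof.** First fix $L$, and consider $l\le L$ and $0<\epsilon\le n^{-3}$. Constants and thresholds on $n$ may depend on $L$, but not on $\epsilon$ or $x$. In applying Lemma A.5 we set every summand to zero on $\{M>n\}$. This changes nothing on $\mathcal G_l$.

*Step 1: the sets $\mathcal G_l$.* The indicator of $\mathcal G_l$ is the product of $\prod_i\mathbf 1\{M(y_i)\le\gamma n\}$ and a fixed number of interval indicators of integer sums. The summands are bounded by $Cn$. By Lemma A.5 its cost is at most $(C\log n)^C$. A bound of the same form holds for the indicators of the disjoint sets
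$$\mathcal H_l=\mathcal G_l\setminus\bigcup_{l'<l}\mathcal G_{l'}.$$

*Step 2: locating the minimizer.* Take $U$ and $A$ for the $l$th pair, and let
$$\Gamma_l=U\cap\frac{\epsilon}{8\sqrt p}\mathbb Z^p.$$
Extend $\Psi$ by zero where it is undefined. Say that $\mathbf y$ *marks* the point $t\in\Gamma_l$ if
$$\big|A^{-1}\Psi(\mu_{\mathbf y}[w_t]_{\epsilon^2})\big|\le\epsilon/4.$$

Let $\mathbf y\in\mathcal G_l$. For large $n$, both $\mu_{\mathbf y}w_t$ and its rounded version lie in a fixed compact convex set on which the Hessian block is symmetric and at least $(2a)^{-1}\mathrm{Id}$. The map $\Psi$ is Lipschitz on that set. By (9), the vector in the marking rule differs from $A^{-1}\nabla Q_{\mu_{\mathbf y}}(t)$ by at most $C\epsilon^2\le\epsilon/32$.

The lattice point nearest to $\vartheta(\mathbf y)$ is within $\epsilon/16$ of it, and so lies in $U$. By (5), it is marked. Again by (5), every marked point is within $\epsilon$ of $\vartheta(\mathbf y)$. In particular, any two marked points are within $2\epsilon$ of each other.

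Order $\Gamma_l$ lexicographically. Let $E_{l,t}$ be the set of samples that mark $t$ and mark no earlier point within $2\epsilon$ of $t$. Each $\mathbf y\in\mathcal G_l$ lies in exactly one $E_{l,t}$, namely that of its first marked point. For this $t$ we have $|t-\vartheta(\mathbf y)|\le\epsilon$.

*Step 3: the cost.* Membership of $E_{l,t}$ depends on at most
$$d'=d\,\lceil32\sqrt p+1\rceil^p$$
integer sums. Their summands are bounded by $Cn\epsilon^{-2}$. By Lemma A.5, the indicator of $E_{l,t}$ has cost at most $(Cn^2\epsilon^{-2})^{d'}\le\epsilon^{-3d'}$.

Consider the function
$$\sum_{l\le L}\mathbf 1_{\mathcal H_l}\sum_{t\in\Gamma_l}\frac{\rho(x,t)}{M(x)}\mathbf 1_{E_{l,t}}.$$
It vanishes outside $\bigcup_{l\le L}\mathcal G_l$. On that union it is within $\epsilon$ of $\rho(x,\vartheta(\cdot))/M(x)$. Since $|\Gamma_l|\le C\epsilon^{-p}$, there is a threshold $n_L$ such that, for $n\ge n_L$, all the preceding estimates hold and the cost is at most
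$$(C\log n)^C\epsilon^{-p-3d'}\le\epsilon^{-B},\qquad B=p+3d'+1.$$
The exponent $B$ does not depend on $L$. Taking $L_n=\max\{L\le n:n_L\le n\}$ completes the proof. ∎

### A.5 Proof of the Prediction Bias Order

**Proof of Theorem 3.2.** Take $h_x$ from Lemma A.6 and $Wh_x$ from Theorem A.3. By the last assertion of Lemma A.6, $Wh_x$ is jointly measurable in $x$ and the sample. Define
$$T_n=V_n+\operatorname{Sym}\Big\{M(X_n)\Big(\sum_{j=1}^{k-1}D_jh_{X_n}+Wh_{X_n}\Big)(X_1,\dots,X_{n-1})\Big\},\tag{11}$$
where $\operatorname{Sym}$ averages over all permutations of the sample. Nothing in this definition depends on $F$. By (1),
$$|T_n|\le(2^k-1+4n^{-3})\mu_nM\le2n^\alpha\mu_nM.$$
This is part (d).

*Step 1: a likely event.* Let $F\in\mathcal F_a$. Choose $F'$ as in (10), and let $l$ be the index of $(a,F')$. There are finitely many such indices for each $a$, so $l\le L_n$ for large $n$, uniformly over $\mathcal F_a$.

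Put $M^+=M\mathbf 1\{M^2>4a/\gamma\}$, so that $FM^+\le\gamma/4$. Define the permutation-invariant event
$$\mathcal E=\big\{|\mu_n\phi-F\phi|\le\gamma/4\ \text{ for all }\phi\in\mathcal T\cup\{M^+\}\big\}.$$
It involves a fixed number of functions, each bounded in modulus by $M$. In case (a), Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

In case (b) we use the Fuk–Nagaev inequality [13]. For centered i.i.d. variables $\xi_i$ and $q\ge2$, it states that
$$\mathbb P\Big(\Big|\sum_{i=1}^n\xi_i\Big|>t\Big)\le C_q\,n\,t^{-q}\,\mathbb E|\xi_1|^q+2\exp\Big(-\frac{c_qt^2}{n\mathbb E\xi_1^2}\Big).$$
With $t=\gamma n/4$, this gives $\mathbb P(\mathcal E^c)\le Cn^{1-q}$.

Call a sample *nearby* if, up to order, it is obtained from $\mathbf X$ by omitting at most $k$ observations and doubling the same number of others. On $\mathcal E$, the sum of $M(X_i)$ over any $2k$ indices is at most
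$$2k\sqrt{4a/\gamma}+\gamma n/2\le\gamma n.$$
A nearby sample $\mathbf y$ therefore has $\max_iM(y_i)\le\gamma n$ and $|\mu_{\mathbf y}\phi-F'\phi|\le3\gamma$ for all $\phi\in\mathcal T$. Hence
$$\text{on }\mathcal E,\text{ every nearby sample lies in }\mathcal G_l\subset\mathcal G.\tag{12}$$
The sample $\mathbf X$ itself is nearby. So are all samples used in $V_n$ and in $D_j$ for $j<k$.

*Step 2: the bias.* Put $R_n'=\mathbb E[M(X_0)h_{X_0}(\mathbf X)]$. By independence and (12),
$$|R_n-R_n'|\le a\,\mathbb P(\mathcal E^c).$$
By symmetry, $\mathbb EV_n=\mathbb E\rho(X_n,\vartheta(X_1,\dots,X_{n-1},X_{n-1}))$. The training sample in this expression is nearby and independent of $X_n$. Consequently,
$$\big|\mathbb EV_n-\mathbb E[M(X_n)D_0h_{X_n}]\big|\le a\,\mathbb P(\mathcal E^c).$$
Applying Theorem A.3 conditionally on $X_n$ now gives
$$|\mathbb ET_n-R_n|\le3ae^{-K}+2a\,\mathbb P(\mathcal E^c).$$
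This proves (a) and (b).

*Step 3: the size of the higher terms.* Work on $\mathcal E$. Let $1\le|S|=j<k$ and $i=\min S$, and write $\Delta_S=\Delta_{S\setminus\{i\}}\Delta_i$. Expanding $\Delta_{S\setminus\{i\}}$ expresses the corresponding term $M(X_n)\Delta_Sh_{X_n}$ as a combination, with total absolute weight at most $2^{j-1}$, of quantities
$$-\tfrac12\big[\varphi(1/n)-2\varphi(0)+\varphi(-1/n)\big].$$
Here $\varphi$ is as in Lemma A.4(ii), with $x=X_n$, $u=X_{2i-1}$, $v=X_{2i}$, and with $\mu$ the empirical measure of a nearby sample. The whole segment $|s|\le1/n$ is admissible, by (12) and convexity. Thus
$$|M(X_n)\Delta_Sh_{X_n}|\le C2^jn^{-2}M(X_n)\big(M(X_{2i-1})+M(X_{2i})\big)^2.\tag{13}$$
Use $x(y+z)^2\le C(x^3+y^3+z^3)$ for nonnegative $x,y,z$, average over subsets and permutations, and sum over $j<k$. Together with $\|Wh_x\|_\infty\le4n^{-3}$, this gives
$$|T_n-V_n|\le Cn^{-2+\alpha}\mu_nM^3.\tag{14}$$

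*Step 4: comparison with the ICE value.* Remain on $\mathcal E$. Evaluate $I=I_{\mu_n}$, $J=J_{\mu_n}$ and $s_i=\nabla\rho(X_i,\cdot)$ at $\vartheta$, and let $\bar s=n^{-1}\sum_is_i$. Apply Lemma A.4(ii) with $u=X_j$ and $v=x=X_i$. With $N_{ij}=M(X_i)+M(X_j)$, Taylor's theorem gives
$$\rho(X_i,\vartheta(\mathbf X^{i\to j}))=\rho(X_i,\vartheta)+\frac1ns_i^TJ^{-1}(s_i-s_j)+O\big(n^{-2}M(X_i)(N_{ij}^2+N_{ij}\mu_nM^2)\big).$$
By the Cauchy–Schwarz inequality, $(\mu_nM^2)^2\le\mu_nM\cdot\mu_nM^3\le2a\mu_nM^3$. Averaging over $i\ne j$ therefore yields
$$V_n=\mu_n\rho_\vartheta+\frac{\operatorname{tr}(IJ^{-1})-\bar s^TJ^{-1}\bar s}{n-1}+O(n^{-2}\mu_nM^3).$$
Stationarity and (7) give $|\bar s|\le Cn^{-1}\mu_nM^2$. Also $\operatorname{tr}(IJ^{-1})\le a\mu_nM^2$. Hence
$$|V_n+\ell^*(\vartheta)|\le Cn^{-2}\mu_nM^3.\tag{15}$$
Part (c) follows from (14) and (15). Every estimate used $F$ only through $a$ and the stated moment bound. ∎

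### A.6 Proof of the Minimax Bound

The lower bound uses the classical reduction of bias to polynomial approximation; compare [7].

**Proof of Theorem 4.1.** For $F\in\mathcal P$ we have $\theta_0=1/\mathbb EX_1\in[1/2,1]$. Moreover, $\nabla^2\rho=\theta^{-2}\ge1/4$ on $\Theta$, and $M$ is bounded on $[1,2]$. Thus $\mathcal P$ lies in a single $\mathcal F_a$, and the upper bound follows from Theorem 3.2(a).

For the lower bound, take $n\ge44$. Put $\tau=1/n$ for ICE and $\tau=0$ for the MLE. The objective is
$$\theta\bar x-\log\theta+\frac\tau n\sum_i(\theta x_i-1)^2.$$
It is strictly convex, and its stationary point is the positive root of
$$2\tau\overline{x^2}\,\theta^2+(1-2\tau)\bar x\,\theta-1=0.$$
For data in $[1,2]$, the left side is negative at $1/4$ and positive at $2$. This root is therefore $\vartheta$, and it is continuous in the sample.

Suppose that a proportion $u$ of the observations equal $2$ and the rest equal $1$. Then the root is
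$$t(u)=\frac2{v_1(u)+\sqrt{Z(u)}},$$
where
$$v_1=(1-2\tau)(1+u),\qquad v_2=2\tau(1+3u),\qquad Z=v_1^2+4v_2.$$

*Step 1: an integral representation.* We claim that
$$t(u)=\int\frac{d\sigma(s)}{u-s}\qquad(u\ge0)\tag{16}$$
for a positive measure $\sigma$ on $[-2,-1/3]$ of mass at least one. For $\tau=0$, take $\sigma=\delta_{-1}$.

For $\tau=1/n$ we have $Z(-2)=1-44\tau+4\tau^2>0$, $Z(-1)=-16\tau<0$ and $Z(-1/3)>0$. So the quadratic $Z$ has roots $-2<u_-<u_+<-1/3$. On $\mathbb C\setminus[u_-,u_+]$, take the branch of $\sqrt Z$ asymptotic to $(1-2\tau)u$ at infinity. The function
$$t=\frac{\sqrt Z-v_1}{2v_2}$$
is analytic there, because its singularity at $-1/3$ is removable. It is bounded near the cut, and $ut(u)\to(1-2\tau)^{-1}$ at infinity. Since $v_2<0$ on the cut, Cauchy's formula gives (16) with
$$d\sigma(s)=\frac{\sqrt{-Z(s)}}{2\pi|v_2(s)|}\mathbf 1_{[u_-,u_+]}(s)\,ds.$$
The mass of $\sigma$ is $(1-2\tau)^{-1}\ge1$, as claimed.

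Let $c_0=\sum_{j=0}^n(-1)^{n-j}\binom njt(j/n)$. Taking the $n$th difference under the integral in (16), and using $0<j/n-s\le3$, we obtain
$$|c_0|=\int\frac{n!\,n^{-n}}{\prod_{j=0}^n(j/n-s)}\,d\sigma(s)\ge e^{-n}3^{-n-1}.\tag{17}$$

*Step 2: polynomial approximation.* For small $\zeta>0$, let $F_0$ and $F_1$ be uniform on $[1,1+\zeta]$ and $[2-\zeta,2]$. For $0\le\omega\le1$, put $F_\omega=(1-\omega)F_0+\omega F_1\in\mathcal P$.

For any integrable statistic $T$, the mean $\mathbb E_{F_\omega}T$ is a polynomial in $\omega$ of degree at most $n$. The target $R_n(F_\omega)$ is a polynomial of degree at most $n+1$, and its coefficient of $\omega^{n+1}$ is
$$c_\zeta=\int\rho(x_0,\vartheta(x_1,\dots,x_n))\,d(F_1-F_0)^{\otimes(n+1)}.$$
The integrand is continuous, and $\rho(2,\theta)-\rho(1,\theta)=\theta$. Hence $c_\zeta\to c_0$ as $\zeta\to0$.

By Chebyshev's theorem, a monic polynomial of degree $n+1$ has supremum norm at least $2\cdot4^{-n-1}$ on $[0,1]$. Therefore
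$$\sup_{F\in\mathcal P}|\mathbb E_FT-R_n(F)|\ge2\cdot4^{-n-1}|c_\zeta|.$$
Letting $\zeta\to0$ and using (17) gives the bound $(12e)^{-n}/6$. ∎

### A.7 Proof of the Refitting Bound

**Proof of Proposition 5.1.** By symmetry,
$$\mathbb ET_n^\circ=\sum_{j=0}^{k-1}\mathbb E(D_jH)(X_1,\dots,X_{n-1}).$$
All training samples here are nearby and independent of $X_n$. By (12), replacing $H$ with $M(X_n)h_{X_n}$ changes the $j$th term by at most $2^ja\,\mathbb P(\mathcal E^c)$. Replacing $R_n$ with $R_n'$ changes the target by at most $a\,\mathbb P(\mathcal E^c)$. Identity (2) now gives
$$|\mathbb ET_n^\circ-R_n|\le a\sup_x|b_k(h_x)|+2^ka\,\mathbb P(\mathcal E^c).$$
The second term is exponentially small.

For the first, take $\epsilon=(k/m)^{k/(B+1)}$, which is at most $n^{-3}$ for large $n$. By Lemma A.6, (1) and (3),
$$|b_k(h_x)|\le2^k\epsilon+\epsilon^{-B}(k/m)^k=(2^k+1)\epsilon\le e^{-c(\log n)^2}.$$
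This proves the bias bound.

On $\mathcal E$, (12) and (13) give
$$|T_n^\circ-V_n|\le Cn^{-2+\alpha}M(X_n)\big(M(X_1)+M(X_2)\big)^2.$$
Together with (15), this proves the second assertion. ∎
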